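\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ball}{\mathcal{B}_{2r,2}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\Maj}{\mathrm{Maj}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Multiplicative Neural Networks Approximate Sobolev-Type Balls\\ with Polynomially Fewer than $1/\eps$ Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative neural networks use products of neurons in place of activation functions. Ben-Shaul, Galanti and Dekel proved that they approximate the Sobolev-Type ball $\ball$ in dimension $d$ to $L_2$ error $\eps$ with $\cO(d\eps^{-2-1/r})$ neurons and depth $\cO(d\eps^{-1/r})$. We show that for every $d$ and $r$ there is a $\gamma>0$ such that $\tO(\eps^{-1+\gamma})$ neurons suffice, and that $\tO(\eps^{-2+2\gamma})$ neurons suffice at depth $\tO(1)$. The hidden factors are polynomial in $d$ and $\log(1/\eps)$, and for $d\ge r$ the saving $\gamma$ is of order $r/d$ up to logarithms of $d/r$. For $d\geq 2r$ we prove that neither rate is attainable by the number of parameters, or by the product of width and depth. The construction evaluates a whole group of Fourier terms with a few neurons, using probabilistic polynomials, and evaluates many groups on the same neurons, using residue arithmetic. For $d\le 2r$ we also determine the optimal number of neurons up to logarithmic factors.
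\end{abstract}

\section{Introduction}\label{sec:intro}

Products of intermediate features appear in many modern architectures, among them attention~\citep{vaswani} and hypernetworks~\citep{ha}. To isolate their role, \citet{bgd} considered networks in which multiplication is the only non-linear operation. They asked how many neurons and layers such a network needs in order to approximate a smooth function. We study the same question, in the same model and with the same measures of complexity.

For functions of $d$ variables with $r$ derivatives, shallow networks reach error $\eps$ with $\cO(\eps^{-d/r})$ neurons~\citep{mhaskar}, and this many parameters are necessary if they depend continuously on the target~\citep{dhm}. Without continuity, the bit extraction technique of \citet{bmm} lowers the size of a deep ReLU network to $\cO(\eps^{-d/(2r)})$~\citep{yarotsky,siegel,yang}. The exponent still grows with the dimension.

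An integrable Fourier transform removes this growth. By Maurey's sampling argument~\citep{pisier,barron}, such a function is close to a sum of $\cO(\eps^{-2})$ cosines. \citet{myd} used this approach for bandlimited functions. \citet[Theorem~5]{bgd} used it for the ball $\ball$, and obtained multiplicative networks of depth $\cO(d\eps^{-1/r})$ with $\cO(d\eps^{-2-1/r})$ neurons.\footnote{Their discussion also quotes the exponent $1+1/r$. We compare with the bound that their theorem states and proves. Our best exponent is smaller than both.} Cheaper networks for the cosine~\citep{pgeb} reduce the number of neurons to $\tO(\eps^{-2})$. The same count follows, after truncating the spectrum, from the log-Barron theorem of \citet{skh}. If the Fourier transform has a finite moment of order $s>0$, the exponent improves to $2d/(d+2s)$~\citep{sx,my}, but no such moment is available on $\ball$ when $d\ge 2r$. Thus, as far as we know, the best exponent for $\ball$ that follows from the literature is $\min\{2,d/(2r)\}$.

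In this paper, we lower this exponent to
\[
\min\Big\{1-\gamma,\ \frac{d}{3r}\Big\},\qquad \gamma=\frac{c}{(2+d/r)\log^3(2+d/r)},
\]
where $c>0$ is an absolute constant. This is an improvement for every $d$ and $r$. Our main result, Theorem~\ref{thm:main}, gives the exponent $1-\gamma$ as one end of a tradeoff: depth $\tO(K)$ and $\tO(\eps^{-2+2\gamma}/K)$ neurons suffice for any $1\le K\le\eps^{-1+\gamma}$. The number $\gamma$ is small, but its positivity crosses a barrier. For $d\ge 2r$, we show that networks of any depth need $\Omega(\eps^{-1})$ nonzero parameters, and that networks of polylogarithmic depth need $\eps^{-2}$ of them up to logarithms. So even an optimal bound on parameters would not give our rates. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|ccccc|}
\hline
Space & Model & \# neurons & Depth & Reference\\
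\hline
$\mathcal W^{r,2}$ & ReLU & $\cO(\eps^{-d/(2r)})$ & $\cO(\eps^{-d/(2r)})$ & \citet{siegel}\\
$\ball$ & ReLU & $\cO(\eps^{-2-2/r})$ & $\cO(\eps^{-2/r})$ & \citet{bgd}\\
$\ball$ & Multiplicative & $\cO(\eps^{-2-1/r})$ & $\cO(\eps^{-1/r})$ & \citet{bgd}\\
$\ball$ & ReLU & $\tO(\eps^{-2})$ & $\tO(1)$ & Sampling and \citet{pgeb}\\
\hline
$\ball$ & Multiplicative & $\tO(\eps^{-2+2\gamma})$ & $\tO(1)$ & Theorem~\ref{thm:main}\\
$\ball$ & Multiplicative & $\tO(\eps^{-1+\gamma})$ & $\tO(\eps^{-1+\gamma})$ & Theorem~\ref{thm:main}\\
$\ball$ & Multiplicative & $\tO(\eps^{-d/(3r)})$ & $\tO(\eps^{-d/(3r)})$ & Theorem~\ref{thm:low}\\
$\ball$ & Multiplicative & $\Omega(\eps^{-\min\{2,d/r\}/3})$ & any & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}}
\caption{Network sizes for $L_2$ error $\eps$, with $d$ and $r$ fixed. The last row is a lower bound.}
\label{tab}
\end{table}

Several of our tools come from other areas. Saving multiplications when linear combinations are free goes back to \citet{ps}. Replacing a group of terms by one low-degree polynomial is the polynomial method of algorithm design~\citep{awy}, and our polynomials use the interpolation on typical Hamming weights of \citet{aw15,aw17}. Running many computations inside one integer by the Chinese remainder theorem is familiar from homomorphic encryption~\citep{cheon}; \citet{fan} use that theorem for super-expressive networks. The main difficulty is to combine the last two techniques. The polynomials occasionally make very large errors, and these must be corrected by a computation that itself has low degree.

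\section{Problem Setup}\label{sec:setup}

We measure errors in $L_2(B)$, where $B=[0,1]^d$ and $d\ge2$. Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. Throughout, $\eps\in(0,1/2]$ and $\lambda=\log(1/\eps)$. Implied constants are absolute unless we say otherwise.

\subsection{Target Function Spaces}

{\bf Trigonometric sums.\enspace} A trigonometric sum with $n$ terms, degree $N\in\mathbb N$ and period $\Pi\ge1$ is a function
\begin{equation}\label{eq:sum}
f(x)=\sum_{j=1}^n c_j\cos\big(\varphi_j+2\pi\nu_j\cdot x/\Pi\big),\qquad \nu_j\in\{-N,\dots,N\}^d,\qquad \sum_{j=1}^n|c_j|\le1,
\end{equation}
with real $c_j$ and $\varphi_j$. Each frequency is described by $m=d\lceil\log(2N+1)\rceil$ binary digits.

{\bf Bandlimited functions.\enspace} For $M\ge1$, let $\mathcal A_M$ be the set of real-valued functions of the form $f(x)=\int_{[-M,M]^d}F(\omega)\e^{i\omega\cdot x}\,\mathrm d\omega$ with $\|F\|_{L_1}\le1$.

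{\bf Sobolev-Type balls.\enspace} Write $\cF f(\omega)=\int f(x)\e^{-i\omega\cdot x}\,\mathrm dx$. For $r\in\mathbb N$, the ball $\ball$ of \citet{bgd} consists of the real-valued $f\in L_2(\R^d)$ with
\[
\frac1{(2\pi)^d}\int_{\R^d}|\cF f(\omega)|\,\mathrm d\omega\le1
\qquad\text{and}\qquad
\frac1{(2\pi)^d}\int_{\R^d}|\omega|^{2r}|\cF f(\omega)|^2\,\mathrm d\omega\le1 .
\]

\subsection{Neural Network Architectures}

\begin{definition}[Multiplicative network, \citealp{bgd}]
A multiplicative network of depth $L$ has layers $y_i\in\R^{p_i}$, where $y_0=x$, $p_L=1$, and
\[
y_{i,j}=\langle w_{i,j},y_{i-1}\rangle+a_{i,j}\,y_{i-1,j_1}\,y_{i-1,j_2}+b_{i,j}\qquad(i\in[L],\ j\in[p_i]).
\]
The indices $j_1,j_2$ depend on $(i,j)$, and the parameters $w_{i,j},a_{i,j},b_{i,j}$ are real. The output is $y_{L,1}$, and the number of neurons is $G=\sum_{i=1}^{L-1}p_i$.
\end{definition}

From now on, ``network'' means multiplicative network. We describe the central part of our networks by circuits.

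\begin{definition}[Circuit]
A circuit is a list of nodes, the last of which is the output. Each node is an input variable, a product of two earlier nodes, or an affine combination of any number of earlier nodes with integer coefficients. Its \emph{graph} is what remains when the coefficients, which may be zero, are erased. Its \emph{size} is the number of nodes, and its \emph{height} is the least $H\ge2$ that bounds the absolute values of all coefficients. An input has \emph{order} $1$, the order of a product is the sum of the orders of its factors, and the order of an affine node is one more than the largest order of its arguments. The order of the circuit is the largest order of a node.
\end{definition}

Consider a circuit of size $S$, order $\Delta$ and height $H$. By induction on the nodes, it computes an integer polynomial $Y$ of degree at most $\Delta$ whose coefficients have absolute sum at most $(SH)^\Delta$. Hence, for $z,z'$ in the unit cube,
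\begin{equation}\label{eq:circuit}
|Y(z)|\le(SH)^\Delta,\qquad |Y(z)-Y(z')|\le\Delta(SH)^\Delta\|z-z'\|_\infty .
\end{equation}
Moreover, $Y$ is computed by a network of depth $\Delta+1$ with at most $S\Delta$ neurons, whose $i$th hidden layer holds all nodes of order at most $i$.

\section{Representation Power of Multiplicative Neural Networks}\label{sec:main}

We first show how to evaluate a sum of many circuits on one copy of their graph. We then construct small circuits for trigonometric sums, and pass from these sums to bandlimited functions and to $\ball$. Proofs not given here are in Appendix~\ref{app:proofs}. We begin with two standard iterations.

\begin{lemma}\label{lem:cos}
For $T\ge1$ and $\eta\in(0,1/2]$, there is a network of width one and depth $\cO(\log(T/\eta))$ that maps $[-T,T]$ into $[-1,1]$ and is within $\eta$ of $\cos$ on $[-T,T]$.
\end{lemma}

\begin{lemma}\label{lem:bit}
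Let $\beta(y)=\lfloor y\rfloor\bmod2$. For $T,D\ge1$ and $\delta\in(0,1/2]$, there is a network of width two and depth $\cO(\log(TD/\delta))$ that maps $[-T,T]$ into $[0,1]$ and is within $2^{-D}$ of $\beta(y)$ whenever $|y|\le T$ and $\operatorname{dist}(y,\Z)\ge\delta$.
\end{lemma}

We call a function $x\mapsto\beta(w\cdot x+w_0)$ a \emph{$T$-bit} if $w=0$ or $1/T\le\|w\|_\infty\le T$.

{\bf Evaluating many circuits at once.\enspace} Separate copies of $K$ circuits of size $S$ would use about $KS$ neurons. If the circuits have a common graph of small order, about $K+S$ neurons suffice for their sum. It is even enough that the sum is correct modulo a large integer. Appendix~\ref{app:examples} has a small example.

\begin{lemma}\label{lem:pack}
Let $Y_1,\dots,Y_K$ be computed by circuits of height at most $H$ with a common graph of size $S$ and order $\Delta$, and let $z(x)$ be a vector of $T$-bits, $T\ge1$. Let $f:B\to[-1,1]$ be measurable, and let $Z\ge1$ and $P\ge100Z/\eps$ be integers. Suppose that for all $x\in B$ outside a set of measure at most $P^{-4}$ there is an integer $V(x)$ with
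\[
\sum_{c=1}^KY_c(z(x))\equiv V(x)\pmod P,\qquad\Big|\frac{V(x)}Z-f(x)\Big|\le\frac\eps2 .
\]
Put $\Lambda=\log(dTKS\Delta HP)$. Then there is a network $\hat f$ of depth $\cO(K\Delta^2\Lambda)$ with $\cO(K\Delta^2\Lambda+S(\Delta+\Lambda))$ neurons such that $\|\hat f-f\|_{L_2(B)}\le\eps$.
\end{lemma}

{\bf Approximation of trigonometric sums.\enspace} Next, we want a circuit that adds up many cosines with fewer nodes than there are terms. We will write each phase as a sum of $k$ elementary phases from a short common list. After a random shift, the leading binary digits of these phases are independent fair bits. The following lemma then replaces the cosine by a polynomial of low degree that is usually correct.

\begin{lemma}\label{lem:interp}
Let $h\ge1$ and $1\le\tau\le k$ be integers, and let $F:\Z\to\{-Z,\dots,Z\}$. There is an integer polynomial $\widehat F$ in the variables $v_{l,i}$, $l\in[k]$, $0\le i<h$, of degree at most $\tau$ in each column $(v_{l,i})_{l\in[k]}$ and with coefficients bounded by $Z(4k)^{h\tau}$, such that $\widehat F(v)=F(\sum_{l,i}2^iv_{l,i})$ for every Boolean $v$ satisfying
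\begin{equation}\label{eq:typical}
\Big|\sum_{l=1}^kv_{l,i}-\frac k2\Big|\le\frac\tau2\qquad(0\le i<h).
\end{equation}
A uniformly random Boolean $v$ violates \eqref{eq:typical} with probability at most $2h\exp(-\tau^2/(2k))$.
\end{lemma}

All terms use the same monomials. Once these are computed, the sum of a whole group of terms costs one affine node. If the group is not too large, this node is correct with probability at least $15/16$. When it is wrong, it can be wrong by a huge amount. We therefore repeat the computation with independent shifts and take a majority vote. Lemma~\ref{lem:pack} requires the vote to have small order, and this can be achieved modulo a product of small primes.

\begin{lemma}\label{lem:vote}
Let $P_0\ge2$, and let $J\ge2+\log P_0$ be an integer. There are an integer $P\in[P_0,4J^2P_0]$ and a circuit $\Maj$ with $J$ inputs, of size and order $J^{\cO(1)}$ and height at most $P$, such that
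\[
\Maj(y_1,\dots,y_J)\equiv y\pmod P
\]
whenever more than half of the integers $y_1,\dots,y_J$ are equal to $y$.
\end{lemma}

These lemmas yield the main technical result.

\begin{theorem}\label{thm:sum}
There is an absolute constant $c_1>0$ with the following property. Let $f$ be a trigonometric sum \eqref{eq:sum}, let $\rho\ge\max\{2,m/\lambda\}$, and put $\gamma=c_1/(\rho\log^3\rho)$. For every integer $K\ge1$ there is a network $\hat f$ with $\|\hat f-f\|_{L_2(B)}\le\eps$ and
\[
L\le AK,\qquad G\le A\Big(K+\eps^{-1/2}+\frac{\eps^{2\gamma}n}K\Big),\qquad\text{where }A=\big(\rho\lambda\log(2nK\Pi)\big)^{\cO(1)}.
\]
\end{theorem}

For example, fix $d$ and $\Pi$, and let $N\le n^C$ for a constant $C$. Then every sum with $n$ terms can be evaluated to error $n^{-1/2}$ with $n^{1/2-\Omega(1)}$ neurons, with no assumption on the arithmetic structure of its frequencies.

{\bf Approximation of bandlimited functions.\enspace} We move the spectrum to a lattice, at a constant cost in the $\ell_1$ norm of the coefficients, and sample $\cO(\eps^{-2})$ terms. This gives the next theorem.

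\begin{theorem}\label{thm:band}
There is an absolute constant $c_2>0$ with the following property. Let $f\in\mathcal A_M$, let $\rho\ge2+d\log(dM\lambda)/\lambda$, and put $\gamma=c_2/(\rho\log^3\rho)$. For every integer $1\le K\le1/\eps$ there is a network $\hat f$ with $\|\hat f-f\|_{L_2(B)}\le\eps$ and
\[
L\le AK,\qquad G\le A\big(K+\eps^{-2+2\gamma}/K\big),\qquad\text{where }A=(\rho\lambda)^{\cO(1)}.
\]
\end{theorem}

The band enters only through its logarithm. It may therefore be a power of $1/\eps$, as it must be for $\ball$.

{\bf Approximation of smooth functions.\enspace} We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$, and constants $C_r$ depending only on $r$, with the following property. Let $d\ge2$, $r\in\mathbb N$, $f\in\ball$ and $\eps\in(0,1/2]$, and put
\[
\gamma=\frac c{(2+d/r)\log^3(2+d/r)},\qquad A=C_r\big(d\log(1/\eps)\big)^C .
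\]
For every integer $1\le K\le\eps^{-1+\gamma}$ there is a multiplicative network $\hat f$ with $\|\hat f-f\|_{L_2(B)}\le\eps$ and
\[
L\le AK,\qquad G\le A\,\eps^{-2+2\gamma}/K .
\]
In particular, $2A\eps^{-1+\gamma}$ neurons suffice, and $A\eps^{-2+2\gamma}$ neurons suffice at depth at most $A$.
\end{theorem}

\begin{proof}
We truncate the spectrum as in \citet{bgd}. Let $M=(2/\eps)^{1/r}$ and $f_M=\cF^{-1}(\mathbf 1_{[-M,M]^d}\cF f)$. Then $f_M\in\mathcal A_M$, and Plancherel's identity gives
\begin{equation}\label{eq:trunc}
\|f-f_M\|_{L_2(B)}^2\le\frac1{(2\pi)^d}\int_{|\omega|\ge M}|\cF f(\omega)|^2\,\mathrm d\omega\le M^{-2r}=(\eps/2)^2 .
\end{equation}
We apply Theorem~\ref{thm:band} to $f_M$ with error $\eps/2$. With $\lambda'=\log(2/\eps)$, its condition on $\rho$ reads
\begin{equation}\label{eq:rho}
\rho\ge2+\frac dr+\frac{d\log(d\lambda')}{\lambda'} .
\end{equation}
Take $c=\min\{c_2/16,1/2\}$, so that $\gamma\le\min\{1/2,r/(2d)\}$. Note that $K\le\eps^{-2+2\gamma}/K$ by assumption.

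Suppose first that $\lambda'\ge r\log(d\lambda')$. Then $\rho=2(2+d/r)$ satisfies \eqref{eq:rho}. For this choice $c_2/(\rho\log^3\rho)\ge\gamma$ and $\rho\lambda'=\cO(d\lambda)$, and the claim follows.

Suppose now that $\lambda'<r\log(d\lambda')$, and take equality in \eqref{eq:rho}. Theorem~\ref{thm:band} gives depth $(d\lambda)^{\cO(1)}K$ and at most $(d\lambda)^{\cO(1)}\eps^{-2}/K$ neurons, so it remains to absorb $\eps^{-2\gamma}$ into $A$. If $d\ge r^2$, then $2\gamma\lambda\le(r^2/d)\log(d\lambda')$, whence $\eps^{-2\gamma}\le d\lambda'$. If $d<r^2$, then $\lambda'<r\log(r^2\lambda')$, which bounds $1/\eps$ in terms of $r$ alone.

The last two assertions are the cases $K=\lfloor\eps^{-1+\gamma}\rfloor$ and $K=1$.
\end{proof}

When $d/r$ is small, it is better to keep all lattice frequencies and apply Lemma~\ref{lem:pack} directly.

\begin{theorem}\label{thm:low}
Every $f\in\ball$ is within $\eps$ in $L_2(B)$ of a network with at most $C_{d,r}\lambda^{\cO(1)}\eps^{-d/(3r)}$ neurons, where $C_{d,r}$ depends only on $d$ and $r$.
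\end{theorem}

{\bf Lower bounds.\enspace} The next result uses the usual counting of sign patterns~\citep{warren,bmm,bhlm}. It places no restriction on the magnitudes of the parameters.

\begin{theorem}\label{thm:lower}
Fix $d$ and $r$, and let $\chi=\min\{2,d/r\}$. Suppose that every $f\in\ball$ is within $\eps$ in $L_2(B)$ of a network with at most $G$ neurons, depth at most $L$, and at most $W\ge2$ nonzero parameters. Then, as $\eps\to0$ and with constants depending on $d$ and $r$,
\[
W(L+\log W)=\Omega(\eps^{-\chi}),\qquad W=\Omega(\eps^{-\chi/2}),\qquad G=\Omega(\eps^{-\chi/3}).
\]
\end{theorem}

For $d\le2r$, Theorems~\ref{thm:low} and~\ref{thm:lower} agree up to logarithms. For $d\ge2r$, the first inequality shows that the networks of Theorem~\ref{thm:main} must have polynomially more parameters than neurons, along the whole tradeoff. A network of width $p$ has $W=\cO_d(p^2L)$, so the same inequality gives $pL=\Omega(\eps^{-1}\lambda^{-1/2})$. Layers of very different widths are therefore necessary for the exponent $1-\gamma$. Our networks consist of a few wide layers followed by a long chain of single neurons.

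\section{Conclusions}

Earlier constructions for $\ball$ spend at least one neuron on each of about $\eps^{-2}$ sampled frequencies. We have shown that multiplicative networks can share this work, to the point that $\tO(\eps^{-1+\gamma})$ neurons suffice in every dimension. At polylogarithmic depth they still need polynomially fewer neurons than there are frequencies.

These results concern expressive power in exact arithmetic. The networks of depth $\tO(K)$ use weights as large as $2^{\tO(K)}$. The constant $c$ from our proof is very small, and the polynomial in $d$ is larger than the linear factor of \citet{bgd}. For $d>2r$ we have not determined the optimal exponent, which lies between $2/3$ and $\min\{1-\gamma,d/(3r)\}$. In particular, we do not know whether it stays bounded away from $1$ as $d/r\to\infty$. We also do not know whether ReLU networks attain an exponent below $1$ in every dimension, since our construction relies on multiplying two long numbers with a single neuron.

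\appendix

\section{Examples}\label{app:examples}

\begin{example}
The circuits $Y_1(z)=(z+1)^2$ and $Y_2(z)=(2z+1)^2$ have the same graph. Take $q_1=10001$ and $q_2=10000$. The single circuit $Y(z)=(10002z+1)^2$ agrees with $Y_1$ modulo $q_1$ and with $Y_2$ modulo $q_2$. For $\alpha=100/q_1+100/q_2$, the fractional part of $\alpha Y(1)$ is $400/10001+9/100=0.129996\ldots$, which is very close to $(Y_1(1)+Y_2(1))/100$. So one evaluation of $\sin(2\pi\alpha Y)$ reveals the sum of the two outputs.
\end{example}

\section{Proofs}\label{app:proofs}

We use twice the standard fact that the $i$th prime is at most $(i+1)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:cos}]
Let $J=\lceil\log(T^2/\eta)\rceil$. On input $y$, compute $s_0=1-\frac12(y/2^J)^2$ and $s_{i+1}=2s_i^2-1$. For $|y|\le T$ we have $s_0\in[1/2,1]$ and $|s_0-\cos(y/2^J)|\le T^416^{-J}$. The map $s\mapsto2s^2-1$ preserves $[-1,1]$, is $4$-Lipschitz there, and sends $\cos\theta$ to $\cos2\theta$. Hence $|s_J|\le1$ and $|s_J-\cos y|\le T^44^{-J}\le\eta$.
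\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bit}]
By Lemma~\ref{lem:cos}, we can compute $s_0\in[-1,1]$ within $\delta$ of $\sin\pi y$. If $\operatorname{dist}(y,\Z)\ge\delta$, then $|\sin\pi y|\ge2\delta$, so $|s_0|\ge\delta$ and $s_0$ has sign $(-1)^{\beta(y)}$. Iterate $\phi(s)=s(3-s^2)/2$, which takes two layers of width at most two. This map is odd and preserves $[0,1]$, and for $u\in[0,1]$,
\[
1-\phi(1-u)=u^2(3-u)/2=u^{3/2}\phi(\sqrt u)\le u^{3/2}.
\]
After $J$ steps, $1-|s_J|\le\exp(-\delta(3/2)^J)$, which is at most $2^{-D}$ for some $J=\cO(\log(D/\delta))$. The output is $(1-s_J)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Put $q=7KP^2(SH)^\Delta$. Let $q_c$ be the least power of the $c$th prime that is at least $q$, and let $q_*=q_1\cdots q_K$. Then $\log q_*=\cO(K\Delta\Lambda)$. For each coefficient position of the graph, choose the integer in $[0,q_*)$ that is congruent modulo $q_c$ to the coefficient of the $c$th circuit, for all $c$. The resulting circuit computes a polynomial $Y$ with $Y(z)\equiv Y_c(z)\pmod{q_c}$ for all integer vectors $z$. Put $Y_*=(Sq_*)^\Delta$, so that $\log Y_*=\cO(K\Delta^2\Lambda)$. By \eqref{eq:circuit}, $Y$ is bounded by $Y_*$ and is $\Delta Y_*$-Lipschitz on the unit cube.

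Let $\alpha=\sum_c\lfloor q_c/P\rfloor/q_c\in[0,K]$. For Boolean $z$,
\[
\alpha Y(z)\equiv\sum_{c=1}^K\frac{\lfloor q_c/P\rfloor}{q_c}Y_c(z)\pmod1 .
\]
By \eqref{eq:circuit}, the right side is within $K(SH)^\Delta/q=1/(7P^2)$ of $P^{-1}\sum_cY_c(z)$. Outside the exceptional set of the hypothesis, we therefore have
\begin{equation}\label{eq:sine}
\big|\sin(2\pi\alpha Y(z(x)))-\sin(2\pi V(x)/P)\big|\le P^{-2}.
\end{equation}

The network has three stages. The first computes an approximation $\tilde z(x)$ to $z(x)$ that lies in the unit cube. Constant bits are computed exactly. For a bit $\beta(w\cdot x+w_0)$ with $w\ne0$, we may assume $w_0\in[0,2)$. We apply Lemma~\ref{lem:bit} with range $dT+2$, with $\delta=1/(6TSP^4)$ and with $D=\log(7K\Delta Y_*P^2)$. Integrating first over a coordinate with $|w_i|\ge1/T$ shows that $w\cdot x+w_0$ is within $\delta$ of $\Z$ on a subset of $B$ of measure at most $2\delta(|w_i|+2)/|w_i|\le6T\delta$. There are at most $S$ bits, so $\|\tilde z-z\|_\infty\le2^{-D}$ outside a set of measure at most $P^{-4}$. This stage has depth $\cO(\Lambda)$ and $\cO(S\Lambda)$ neurons.

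The second stage computes $Y(\tilde z)$, with depth $\cO(\Delta)$ and $\cO(S\Delta)$ neurons. The third uses Lemma~\ref{lem:cos} with range $7KY_*+2$ to compute $\Psi\in[-1,1]$ within $P^{-2}$ of $\sin(2\pi\alpha Y(\tilde z))$. It has width one and depth $\cO(K\Delta^2\Lambda)$. The output is $\hat f=P\Psi/(2\pi Z)$.

Outside a set of measure at most $2P^{-4}$, the choice of $D$ and \eqref{eq:sine} give $|\Psi-\sin(2\pi V/P)|\le3P^{-2}$. Since $|V|\le2Z$ and $|\sin y-y|\le y^2$, at such points
\[
|\hat f-f|\le\frac1P+\frac{8\pi Z}P+\frac\eps2 .
\]
At all other points of $B$ we have $|\hat f-f|\le P$. Thus $\|\hat f-f\|_{L_2(B)}\le\eps/2+(1+8\pi+\sqrt2)Z/P\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $E=\{w_-,\dots,w_+\}\subseteq[0,k]$ be the set of integers within $\tau/2$ of $k/2$. It has between $1$ and $\tau+1$ elements. For $w\in E$, the Lagrange polynomial
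\[
\mathcal L_w(y)=\prod_{w'\in E\setminus\{w\}}\frac{y-w'}{w-w'}=\binom{y-w_-}{w-w_-}\binom{w_+-y}{w_+-w}
\]
has degree at most $\tau$, takes integer values on $\Z$, and is bounded by $k^\tau$ on $[0,k]$. By Newton's difference formula, $\mathcal L_w(y)=\sum_{a=0}^\tau n_{w,a}\binom ya$ with integers $|n_{w,a}|\le(2k)^\tau$. If $y$ is a sum of bits, then $\binom ya$ is the $a$th elementary symmetric polynomial $\sigma_a$ of these bits. So we may take
\[
\widehat F(v)=\sum_{(w_0,\dots,w_{h-1})\in E^h}F\Big(\sum_i2^iw_i\Big)\prod_{i=0}^{h-1}\sum_{a=0}^\tau n_{w_i,a}\,\sigma_a(v_{1,i},\dots,v_{k,i}).
\]
Its coefficients are bounded by $(\tau+1)^hZ(2k)^{h\tau}\le Z(4k)^{h\tau}$. The last assertion follows from Hoeffding's inequality and a union bound over the columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Multiply the primes larger than $J$ in increasing order until their product $P$ is at least $P_0$. At most $\lceil\log P_0\rceil\le J-1$ primes are used, so each is at most $4J^2$, and $P\le4J^2P_0$.

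Fix one of these primes $p$. We test equality by Fermat's little theorem, as in \citet{smol}. The polynomial
\[
n_i=\sum_{j=1}^J\big(1-(y_i-y_j)^{p-1}\big)
\]
is congruent modulo $p$ to the number of $j$ with $y_j\equiv y_i\pmod p$. Since $p>J$, there is a polynomial $\psi_p$ of degree less than $p$, with coefficients in $\{0,\dots,p-1\}$, such that modulo $p$ we have $\psi_p(a)\equiv0$ for $1\le a\le J/2$ and $a\psi_p(a)\equiv1$ for $J/2<a\le J$. Put $\Maj_p=\sum_iy_i\psi_p(n_i)$.

The residue class of $y$ contains some number $a>J/2$ of the inputs, and every other class contains fewer than $J/2$. Hence $\Maj_p\equiv a\,y\,\psi_p(a)\equiv y\pmod p$. Let $\Maj=\sum_p\iota_p\Maj_p$, where $\iota_p\in[0,P)$ is congruent to $1$ modulo $p$ and to $0$ modulo the other primes. These formulas define a circuit of the stated size, order and height.
\end{proof}

For Theorem~\ref{thm:sum}, we first replace each cosine by an integer expression. We split the phases into coarse and fine parts and expand in the fine part, a device known from nonuniform Fourier transforms~\citep{ad}.

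\begin{lemma}\label{lem:round}
Let $k,n\ge1$ and $h,t\ge0$ be integers, put $Q=2^h$, and assume that
\begin{equation}\label{eq:taylor}
\Big(\frac{2\pi\e k}{Q(t+1)}\Big)^{t+1}\le\frac\eps8 .
\end{equation}
Let $Q'$ be the least power of two with $Q'\ge16\pi k/\eps$, and let $Z=\lceil8n(t+1)(kQ')^t/\eps\rceil$. Define $u(\theta)=\lfloor Q\theta\rfloor$ and $\xi(\theta)=\lfloor QQ'\theta\rfloor\bmod Q'$. For every $c\in[-1,1]$ and $\varphi\in\R$ there are $Q$-periodic functions $F_0,\dots,F_t:\Z\to\{-Z,\dots,Z\}$ such that for all real $\theta_1,\dots,\theta_k$,
\[
\bigg|c\cos\Big(\varphi+2\pi\sum_l\theta_l\Big)-\frac1Z\sum_{a=0}^tF_a\Big(\sum_lu(\theta_l)\Big)\Big(\sum_l\xi(\theta_l)\Big)^a\bigg|\le\frac{|c|\eps}4+\frac\eps{8n}.
\]
In particular, we may take $h=0$ and $t=\lceil4\pi\e k+\log(8/\eps)\rceil$, and then the $F_a$ are constants.
\end{lemma}

\begin{proof}
Let $U=\sum_lu(\theta_l)$ and $X=\sum_l\xi(\theta_l)\in[0,kQ']$. Since $\lfloor QQ'\theta\rfloor=Q'u(\theta)+\xi(\theta)$, the argument of the cosine is within $2\pi k/Q'\le\eps/8$ of $\varphi+2\pi U/Q+2\pi X/(QQ')$. Expand the cosine to degree $t$ in the last summand, which is at most $2\pi k/Q$. The remainder is at most $(2\pi k/Q)^{t+1}/(t+1)!\le\eps/8$ by \eqref{eq:taylor}. Now set
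\[
F_a(U)=\Big\lfloor\frac{Zc}{a!}\Big(\frac{2\pi}{QQ'}\Big)^a\cos^{(a)}\Big(\varphi+\frac{2\pi U}Q\Big)\Big\rfloor .
\]
The floors add an error of at most $(t+1)(kQ')^t/Z\le\eps/(8n)$. For the last assertion, the base in \eqref{eq:taylor} is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
In this proof, $\tO$ hides factors $(\rho\lambda\log(2nK\Pi))^{\cO(1)}$. Note that $d$ and $\log N$ are at most $m\le\rho\lambda$. Increasing $\rho$ by a bounded factor only changes $c_1$ and the implied constants. We may thus assume that $\rho=2^\ell$ for an integer $\ell\ge10$. We set
\[
\gamma=\frac{2^{-23}}{\rho\ell^3},\qquad\mu=\frac\lambda\ell,\qquad k=\lceil\rho\mu\rceil\le2\rho\mu,\qquad b=k\rho .
\]

\emph{Step 1: a common list of phases.} A frequency $\nu$ is an affine function of the $m$ binary digits of the coordinates of $\nu+(N,\dots,N)$. Since $k\ell\ge m$, we can split these digits into $k$ blocks of at most $\ell$ digits. We assign the constant term to the first block. For each block, list the possible values of its contribution to $\nu$, with repetitions so that there are exactly $\rho$ entries. This gives vectors $\kappa_1,\dots,\kappa_b\in\Z^d$ with $\|\kappa_l\|_\infty\le5N$, and sets $I_j\subseteq[b]$ of size $k$ with $\nu_j=\sum_{l\in I_j}\kappa_l$. Put $\theta_l=\kappa_l\cdot x/\Pi$.

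\emph{Step 2: an integer target.} Below we choose $h,t=\tO(1)$ satisfying \eqref{eq:taylor}. Apply Lemma~\ref{lem:round} to each term of $f$, and write $u_l=u(\theta_l)$ and $\xi_l=\xi(\theta_l)$. We obtain
\[
V_j=\sum_{a=0}^tF_{j,a}\Big(\sum_{l\in I_j}u_l\Big)\Big(\sum_{l\in I_j}\xi_l\Big)^a,\qquad V=\sum_{j=1}^nV_j,\qquad\Big|\frac VZ-f\Big|\le\frac\eps2\quad\text{on }B,
\]
where $\log Z=\tO(1)$. The binary digits of $\xi_l$ are $\beta(2^{-i}QQ'\theta_l)$ for $0\le i<\log Q'$. They are $T$-bits for $T=5NQQ'\Pi$, and $\log T=\tO(1)$. Put $P_0=\lceil100Z/\eps\rceil$.

\emph{Step 3: the case $\gamma\lambda<\ell$.} Take $h=0$ and $t$ as in the last sentence of Lemma~\ref{lem:round}. Each $V_j$ is then a polynomial of degree at most $t$ in one affine combination of the digits of $\xi_1,\dots,\xi_b$. We connect this affine node to all digits, so that the graph does not depend on $j$. Divide the terms into $K$ batches of $\lceil n/K\rceil$ terms, padding with zeros. The batch sums have a common graph of size $\tO(1+n/K)$ and order $\tO(1)$, and their heights are $2^{\tO(1)}$. Lemma~\ref{lem:pack} with $P=P_0$ gives depth $\tO(K)$ and $\tO(K+n/K)$ neurons. This is the claimed bound, because $\eps^{-2\gamma}\le\rho^2$.

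\emph{Step 4: parameters for the case $\gamma\lambda\ge\ell$.} From now on $\mu\ge2^{23}\rho\ell^3$. Set
\[
h=20\ell,\qquad t=\Big\lfloor\frac\mu{16}\Big\rfloor,\qquad\tau=\Big\lfloor\frac\mu{16h}\Big\rfloor,\qquad g=\lfloor\eps^{-2\gamma}\rfloor .
\]
Then $1\le\mu/(640\ell)\le\tau\le t\le k$. We need three estimates.

First, $2\pi\e k/(t+1)\le64\pi\e\rho\le\rho^2$ and $Q=\rho^{20}$. The left side of \eqref{eq:taylor} is therefore at most $\rho^{-18\mu/16}=\eps^{9/8}\le\eps/8$, as required.

Second,
\[
\frac{\tau^2}{2k}\ge\frac{\mu}{4\cdot640^2\rho\ell^2}\ge\frac{\lambda}{2^{21}\rho\ell^3}=4\gamma\lambda,
\]
and hence
\begin{equation}\label{eq:fail}
g\cdot2h\exp\Big(-\frac{\tau^2}{2k}\Big)\le2h\,2^{-2\gamma\lambda}\le\frac{40\ell}{\rho^2}\le\frac1{16}.
\end{equation}

Third, consider variables $\xi_l$ and $v_{l,i}$, for $l\in[b]$ and $0\le i<h$. Call a monomial \emph{admissible} if it has degree at most $t$ in the $\xi_l$ and degree at most $\tau$ in each column $(v_{l,i})_{l\in[b]}$. We have $\e(1+b/\tau)\le\e(1+1280\ell\rho^2)\le\rho^4$ and $h\tau+t\le\mu/8$. So the number of admissible monomials is
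\begin{equation}\label{eq:count}
\binom{b+\tau}\tau^h\binom{b+t}t\le\big(\e(1+b/\tau)\big)^{h\tau+t}\le\rho^{\mu/2}=\eps^{-1/2}.
\end{equation}

\emph{Step 5: one affine node for a group of terms.} Choose a shift $s\in\{0,\dots,Q-1\}^b$ uniformly at random. The binary digits of $(u_l+s_l)\bmod Q$ are the $T$-bits
\[
v_{l,i}=\beta\big(2^{-i}(Q\theta_l+s_l)\big),\qquad0\le i<h .
\]
For every fixed $x$, they are independent fair bits. By periodicity,
\[
F_{j,a}\Big(\sum_{l\in I_j}u_l\Big)=F_{j,a}\Big(\sum_{l\in I_j}\sum_{i<h}2^iv_{l,i}-\sum_{l\in I_j}s_l\Big).
\]
Apply Lemma~\ref{lem:interp} to $y\mapsto F_{j,a}(y-\sum_{l\in I_j}s_l)$, with rows indexed by $I_j$, and substitute the resulting polynomials into the formula for $V_j$. This gives an integer combination $V_j^s$ of admissible monomials. Its coefficients do not depend on $x$ and are bounded by $2^{\tO(1)}$. We have $V_j^s=V_j$ whenever the rows $I_j$ satisfy \eqref{eq:typical}, and this condition does not depend on $a$.

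Partition $[n]$ into $\lceil n/g\rceil$ groups of at most $g$ indices. For a group $\Gamma$, put $V_\Gamma=\sum_{j\in\Gamma}V_j$ and $V^s_\Gamma=\sum_{j\in\Gamma}V_j^s$. Then $V_\Gamma^s$ is again an integer combination of admissible monomials, and by \eqref{eq:fail},
\[
\Pr_s\big[V_\Gamma^s(x)\ne V_\Gamma(x)\big]\le1/16\qquad\text{for every }x\in B .
\]

\emph{Step 6: voting.} Let $J$ be a sufficiently large absolute constant multiple of $\lceil\log(nP_0)\rceil$, so that $J\ge2+\log P_0$ and $n2^{-J}\le(4J^2P_0)^{-4}$. Take $P$ and $\Maj$ from Lemma~\ref{lem:vote}, and draw independent shifts $s^1,\dots,s^J$. For fixed $x$ and $\Gamma$, at least half of the values $V_\Gamma^{s^i}(x)$ are wrong with probability at most $2^J16^{-J/2}=2^{-J}$. By a union bound over the groups and Fubini's theorem, we can fix the shifts so that
\begin{equation}\label{eq:vote}
\Maj\big(V_\Gamma^{s^1}(x),\dots,V_\Gamma^{s^J}(x)\big)\equiv V_\Gamma(x)\pmod P\qquad\text{for all }\Gamma,
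\end{equation}
for all $x\in B$ outside a set of measure at most $n2^{-J}\le P^{-4}$.

\emph{Step 7: the circuits.} Divide the groups into $K$ batches of $\lceil n/(gK)\rceil$ groups, padding with empty groups, for which \eqref{eq:vote} always holds. The circuit $Y_c$ of the $c$th batch has as inputs the digits of all $\xi_l$ and the bits $v_{l,i}$ for all $J$ shifts. It first computes the $\xi_l$ and, for each shift, all nonconstant admissible monomials. By \eqref{eq:count}, this takes $\tO(\eps^{-1/2})$ nodes of order at most $h\tau+2t$. For each group $\Gamma$ in the batch, it then computes $V_\Gamma^{s^1},\dots,V_\Gamma^{s^J}$ by $J$ affine nodes, each connected to all monomials of its shift, and feeds them to a copy of $\Maj$. A last affine node adds the outputs of these copies.

The batches differ only in their coefficients. Orders at most multiply under composition, so the common graph has order $\tO(1)$. The heights are $2^{\tO(1)}$. Since $g\ge\eps^{-2\gamma}/2$, the size is
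\[
S=\tO\big(\eps^{-1/2}+\eps^{2\gamma}n/K\big).
\]
By \eqref{eq:vote}, $\sum_cY_c\equiv V\pmod P$ outside a set of measure at most $P^{-4}$. Lemma~\ref{lem:pack} now applies with $\Lambda=\tO(1)$ and completes the proof.
\end{proof}

Expansions on a frequency lattice by means of a cutoff function appear in \citet{sx}. In the next lemma, a cutoff of length proportional to $d$ keeps the coefficients bounded independently of the dimension.

\begin{lemma}\label{lem:lattice}
Let $f\in\mathcal A_M$ and $\Pi=2d+3$. There is a trigonometric sum $f_0$ of the form \eqref{eq:sum}, with distinct frequencies and degree $N=\cO(d(M+\log(d/\eps)))$, such that $|f-3f_0|\le\eps$ on $B$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log(3d/\eps)\rceil$, and let $\psi$ be the $J$-fold convolution of the uniform density on $[0,1/J]$. Then $|\cF\psi|\le1$, and $|\cF\psi(\eta)|\le(2J/|\eta|)^J\le2^{-J}$ for $|\eta|\ge4J$. Put
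\[
w_0=d^{-1}\mathbf 1_{[0,d]}*\mathbf 1_{[-d-1,1]},\qquad w=w_0*\psi .
\]
Since $w_0=1$ on $[-1,1]$, we have $w=1$ on $[0,1]$. Also, $w$ is continuous and supported in $[-d-1,d+2]$, an interval of length $\Pi$. For $\omega\in[-M,M]$, the Fourier coefficients of $w(y)\e^{i\omega y}$ on this interval are $a_\nu(\omega)=\Pi^{-1}\cF w(2\pi\nu/\Pi-\omega)$.

For any interval $I$ of length at most $\Pi$, Parseval's identity gives $\Pi^{-1}\sum_\nu|\cF\mathbf 1_I(2\pi\nu/\Pi-\omega)|^2=|I|$. By the Cauchy--Schwarz inequality,
\[
\Pi^{-1}\sum_{\nu\in\Z}|\cF w_0(2\pi\nu/\Pi-\omega)|\le d^{-1}\sqrt{d(d+2)}=\sqrt{1+2/d}.
\]
With $N=\lceil\Pi(M+4J)\rceil$, it follows that $\sum_\nu|a_\nu(\omega)|\le\sqrt{1+2/d}$ and $\sum_{|\nu|>N}|a_\nu(\omega)|\le2^{-J}\sqrt{1+2/d}$. Multiplying over the coordinates, we obtain
\[
\e^{i\omega\cdot x}=\sum_{\nu\in\Z^d}\Big(\prod_{j=1}^da_{\nu_j}(\omega_j)\Big)\e^{2\pi i\nu\cdot x/\Pi}\qquad(x\in B,\ \omega\in[-M,M]^d).
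\]
The coefficients have absolute sum at most $(1+2/d)^{d/2}<3$, and those with $\|\nu\|_\infty>N$ contribute at most $3d2^{-J}\le\eps$. Discard the latter, integrate against $F$, and take real parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Apply Lemma~\ref{lem:lattice} with error $\eps/3$. Then $m=\cO(d\log(dM\lambda))=\cO(\rho\lambda)$. We now use Maurey's argument~\citep{pisier}. Consider the random function that equals $\operatorname{sign}(c_j)$ times the $j$th cosine of $f_0$ with probability $|c_j|$, and zero with the remaining probability. It has mean $f_0$ and is bounded by $1$. The average of $n$ independent copies therefore has expected squared $L_2(B)$ distance at most $1/n$ from $f_0$. For $n=\lceil81/\eps^2\rceil$, some such average $f_1$ satisfies $\|f_0-f_1\|_{L_2(B)}\le\eps/9$, and it has the form \eqref{eq:sum}.

Apply Theorem~\ref{thm:sum} to $f_1$, with error $\eps/9$ and with a large absolute constant multiple of $\rho$, and multiply the output by $3$. The total error is at most $\eps$. We have $\log(2nK\Pi)=\cO(\rho\lambda)$. If $c_2$ is small enough, then $\gamma\le1/4$ and $\gamma$ is at most the saving given by Theorem~\ref{thm:sum}. Finally, $\eps^{-1/2}\le\eps^{-2+2\gamma}/K$ because $K\le1/\eps$.
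\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Here constants may depend on $d$ and $r$, and $\tO$ also hides an absolute power of $\lambda$. By \eqref{eq:trunc} and Lemma~\ref{lem:lattice}, and after rescaling $\eps$, it suffices to approximate a sum $f_0$ with distinct frequencies and degree $N=\cO(\eps^{-1/r})$.

Split the $m$ digits of a frequency into three nearly equal blocks, as in Step~1 of the proof of Theorem~\ref{thm:sum}. Each frequency becomes a sum of three vectors, one from each of three lists of length $K=2^{\lceil m/3\rceil}=\cO(\eps^{-d/(3r)})$. The addition formulas give
\[
f_0=\sum_{a,b,c\in[2K]}C_{abc}\,p^1_a\,p^2_b\,p^3_c,\qquad|C_{abc}|\le1,
\]
where the $p^i_a$ are the functions $\cos(2\pi\kappa\cdot x/\Pi)$ and $\sin(2\pi\kappa\cdot x/\Pi)$ for $\kappa$ in the $i$th list.

Let $\eta=\eps/(240K^3)$. Apply Lemma~\ref{lem:round} with $k=n=1$, $h=0$ and error $\eta$. We obtain an integer $Z\ge1/\eta$ with $\log Z=\tO(1)$, and integer-valued functions $\tilde p^i_a$ with $|\tilde p^i_a/Z-p^i_a|\le\eta$. Each is computed from $T$-bits by a circuit of size and order $\tO(1)$, where $T$ and the height are $2^{\tO(1)}$. Define
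\[
Y_c=\tilde p^3_c\sum_a\tilde p^1_a\Big(\sum_b\lfloor ZC_{abc}\rfloor\tilde p^2_b\Big),\qquad c\in[2K].
\]
Then $|Z^{-4}\sum_cY_c-f_0|\le8K^3((1+\eta)^4-1)\le120K^3\eta=\eps/2$.

To compute $Y_c$, compute all $6K$ functions $\tilde p^i_a$, select $\tilde p^3_c$ by an affine node, and use one affine node and one product for each $a$, followed by a last sum and product. These circuits have a common graph of size $\tO(K)$ and order $\tO(1)$. Lemma~\ref{lem:pack}, with $Z^4$ in place of $Z$ and $P=\lceil100Z^4/\eps\rceil$, gives $\tO(K)$ neurons.
\end{proof}

For the lower bounds we use the following form of Warren's theorem.

\begin{lemma}[{\citealp[Theorem~8.3]{ab}}]\label{lem:warren}
Let $p_1,\dots,p_n$ be real polynomials of degree at most $D\ge1$ in $W\le n$ variables. The vector $(\mathbf 1[p_i(\theta)>0])_{i\in[n]}$ takes at most $2(2\e nD/W)^W$ values as $\theta$ ranges over $\R^W$.
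\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may depend on $d$ and $r$. Let $n=N^d$. The functions $\psi_\nu(x)=\sqrt2\cos(2\pi\nu\cdot x)$, $\nu\in[N]^d$, are orthonormal in $L_2(B)$. Fix a real, smooth, compactly supported $w$ that equals $1$ on $B$. For $\sigma\in\{-1,1\}^n$, put $f_\sigma=a\,w\sum_\nu\sigma_\nu\psi_\nu$. Then $\|\cF f_\sigma\|_{L_1}=\cO(an)$. By the Leibniz rule, periodicity and orthogonality, each derivative of $f_\sigma$ of order $r$ has $L_2(\R^d)$ norm $\cO(aN^r\sqrt n)$. Since $1/\chi=\max\{1/2,r/d\}$, all $f_\sigma$ lie in $\ball$ if $a=c'n^{-1/2-1/\chi}$ with $c'$ small. Take the largest $N$ with $a\sqrt n\ge4\eps$. Then $n=\Omega(\eps^{-\chi})$.

Assign to a network $\hat f$ the pattern $(\mathbf 1[\langle\hat f,\psi_\nu\rangle>0])_\nu$. If $\|\hat f-f_\sigma\|_{L_2(B)}\le\eps$, then by Bessel's inequality this pattern differs from that of $\sigma$ in at most $\eps^2/a^2\le n/16$ places. A Hamming ball of radius $n/16$ has at most $2^{n/2}$ points. The networks must therefore produce at least $2^{n/2}$ patterns.

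We now bound the number of patterns from above. A neuron with no nonzero parameter vanishes and can be deleted. If a whole layer is deleted, the function is constant and has a representation of depth one. So we may assume that there are at most $W$ neurons and that the depth is at most $L'=\min\{L,W\}$. There are then $(W+d)^{\cO(W)}$ choices for the layer sizes, the multiplied pairs and the positions of the nonzero parameters. For each choice, $\langle\hat f,\psi_\nu\rangle$ is a polynomial in $W$ variables. Its degree is at most $2^{L'}$, since the degrees of the layers in the parameters satisfy $D_0=0$ and $D_i\le2D_{i-1}+1$. If $W\le n$, Lemma~\ref{lem:warren} yields
\[
n/2\le\cO(W\log W)+WL'+W\log(2\e n/W).
\]
The last term is at most $n/4+\cO(W)$. Hence $W(L'+\log W)=\Omega(n)$, which also holds if $W>n$. The three claims follow, in order, from $L'\le L$, from $L'\le W$, and from the fact that a network with $G$ neurons has depth at most $G+1$ and at most $(G+1)(G+d+2)$ parameters.
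\end{proof}

\end{document}
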